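# How stable can a Gradient Sampling direction be?

Claude

*Autonomous unpublished manuscript*

### Sharp bounds between the Ideal direction and the steepest descent direction

**Abstract.** The Gradient Sampling (GS) method turns $N$ sampled gradients in $\mathbb R^n$ into a search direction. The usual direction, obtained from a Quadratic Problem (QP), gives the best guaranteed descent but is not Lipschitz in the gradients. The Ideal direction of Maleknia and Shamsi is Lipschitz, but it may vanish when descent is available. We ask how stable a direction can be if it always retains a fraction $\alpha$ of the best descent, and we answer up to absolute constants. For directions determined by the convex hull of the gradients, the best Lipschitz constant has order $\alpha\sqrt{\min\{n,N\}/(1-\alpha)}$. It is attained by averaging powers of Ideal directions over orthonormal frames. If gradients that are redundant in the hull may also be used, $N$ is replaced by $\log N$. In both cases we find the optimal modulus of continuity at every scale. In particular, no such direction improves on the Hölder exponent $1/2$ uniformly in $n$ and $N$.

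## 1 Introduction

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$
with a locally Lipschitz objective. The GS method [1,2] evaluates the gradient at the current point and at $m$ nearby points. It then searches opposite to the shortest vector $g^{\rm s}$ in the convex hull of these $N=m+1$ gradients. The same vector defines steepest descent in multiobjective optimization [3]. Maleknia and Shamsi [4] proposed a cheaper vector $g^{\rm I}$, which induces their Ideal direction. It is the shortest vector in the smallest coordinate box containing the gradients.

Gradients are often inexact, and GS with noisy data has recently been studied in [5]. It is therefore natural to ask how the search direction reacts to errors. The vector $g^{\rm s}$ is Hölder continuous with exponent $1/2$ [6], and Svaiter [7] showed that this exponent cannot be improved. The same defect enters the stability analysis of multiobjective learning [8]. The Ideal vector behaves differently. As we shall see, it is Lipschitz with constant exactly $\sqrt{\min\{n,N\}}$. However, it can be zero far from stationarity, and then the method of [4] returns to the QP.

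This contrast suggests our question. *Must a stable direction sometimes give up all descent, as the Ideal direction does? If not, what does reliable descent cost in stability?*

In this paper, we answer the question for all rules that retain a fraction $\alpha\in(0,1)$ of the best descent. The results are summarized below, with the last two rows understood up to absolute factors.

| Rule | Descent retained | Lipschitz constant |
|---|---|---|
| QP | $1$ | $\infty$ |
| Ideal | possibly $0$ | $\sqrt{\min\{n,N\}}$ |
| Best rule determined by the convex hull | $\alpha$ | $\alpha\sqrt{\min\{n,N\}/(1-\alpha)}$ |
| Best rule overall | $\alpha$ | $\alpha\sqrt{\min\{n,\log N\}/(1-\alpha)}$ |

Thus the Ideal direction can be made reliable at the price of a constant factor in stability, and no reliable rule based on the hull has a better order. Yet the hull is not all that matters. For the sample size $m=2n$ used in [4] and fixed $\alpha$, keeping the redundant gradients lowers the optimal constant from order $\sqrt n$ to order $\sqrt{\log n}$.

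The closest earlier result is [7], which concerns one particular rule. Our lower bounds apply to all rules, and we are not aware of earlier bounds of this kind for descent directions. Several related ideas are known. Sets of approximate minimizers have Lipschitz behavior [9], and the Steiner point selects from convex bodies with an optimal Lipschitz constant of order $\sqrt n$ [10]. Together these suggest that Lipschitz rules exist, but they give neither our lower bounds nor the role of $N$. Trade-offs between accuracy and stability have been studied for the center of moving points in the plane [11] and for soft maxima [12].

We also borrow three techniques. Our first construction uses a moment inequality of the kind employed in simulated annealing [13]. Our second is a rescaled fairness direction from multi-task learning [14], with a particular exponent. The lower bounds use averaging over the edges of a cube, as in Enflo's argument [15].

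Section 2 fixes notation, and Sect. 3 examines the two existing directions. Two stable directions are constructed in Sect. 4. The lower bounds and the main theorem are in Sect. 5. Section 6 works out an example, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, $N\ge4$, the norm is Euclidean, and $t^+=\max\{t,0\}$. A *bundle* is a list $G=(g_1,\dots,g_N)$ of vectors in $\mathbb R^n$. Errors are measured by
$$\|G-G'\|:=\max_j\|g_j-g_j'\|.$$
For a nonempty compact convex set $K$, let
$$s_K(u):=\min_{v\in K}\langle v,u\rangle,\qquad \rho(K):=\min_{v\in K}\|v\|,$$
and let $g^{\rm s}$ be the shortest vector in $K$. The function $s_K$ is concave and positively homogeneous. If $d_H$ denotes the Hausdorff distance, then
$$s_K(u)\le\rho(K)\|u\|,\qquad |s_K(u)-s_{K'}(u)|\le d_H(K,K')\|u\|,\qquad|\rho(K)-\rho(K')|\le d_H(K,K'). \tag{2}$$
The first inequality is an equality at $u=g^{\rm s}$. For a bundle we take $K=\operatorname{co}G$ and write $s_G$ and $\rho(G)$. Note that $d_H(\operatorname{co}G,\operatorname{co}G')\le\|G-G'\|$.

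**Definition 2.1.** A *rule* assigns a vector $D(G)\in\mathbb R^n$ to every bundle. It is an *Armijo rule* if
$$s_G(D(G))\ge\|D(G)\|^2\qquad\text{for all }G. \tag{3}$$
An Armijo rule is *$\alpha$-efficient* if, in addition,
$$s_G(D(G))\ge\alpha\,\rho(G)^2\qquad\text{for all }G. \tag{4}$$
A *hull rule* is a rule for which $D(G)$ depends only on $\operatorname{co}G$.

If $\nabla f(x)$ belongs to the bundle and $D\neq0$, then (3) says that $D$ induces an Armijo descent direction in the sense of [4]. By (2) and (3), $\|D\|\le\rho$, so $\rho^2$ is the largest possible value of $s_G(D)$. An $\alpha$-efficient rule vanishes exactly when $0\in\operatorname{co}G$. It also satisfies
$$\|D-g^{\rm s}\|^2\le\rho^2-s_G(D)\le(1-\alpha)\rho^2 .$$

We measure stability by the modulus
$$\omega_D(\delta):=\sup\{\|D(G)-D(G')\|:\ \rho(G)\le1,\ \|G-G'\|\le\delta\},\qquad 0<\delta\le1 .$$
The following variance inequality will be needed.

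**Lemma 2.1** (Brascamp and Lieb [16]). *Suppose that a random vector $z\in\mathbb R^d$ has density $\varphi(z)e^{-\|z\|^2/2}$ with $\varphi$ log-concave. Then $\operatorname{Var}\langle a,z\rangle\le\|a\|^2$ for all $a\in\mathbb R^d$.*

## 3 Background on the two GS directions

### 3.1 The steepest descent direction

The vector $g^{\rm s}$ defines the only $1$-efficient rule, and it is a hull rule. Let $g,g'$ be its values at two bundles at distance $\delta$, with norms $\rho,\rho'$. By (2), $\langle g,g'\rangle\ge\rho^2-\delta\rho$, and likewise with $\rho'$. Adding these inequalities gives the known estimate
$$\|g-g'\|^2\le\delta(\rho+\rho').$$

### 3.2 The Ideal direction

The $i$-th component of $g^{\rm I}$ is the median of the three numbers $\min_jg_{ji}$, $0$ and $\max_jg_{ji}$. This is also a hull rule. It satisfies (3) because $g_{ji}g^{\rm I}_i\ge(g_i^{\rm I})^2$ for all $i,j$, as observed in [4].

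**Lemma 3.1.** *The Lipschitz constant of the Ideal rule is $\sqrt{\min\{n,N\}}$. The rule is not $\alpha$-efficient for any $\alpha>0$.*

*Proof.* If $G$ changes to $G'$ at distance $\delta$, the $i$-th component changes by at most $\max_j|g_{ji}-g'_{ji}|$. The sum of the squares of these numbers is at most both $n\delta^2$ and $N\delta^2$.

For equality, let $\ell=\min\{n,N\}$ and $t\in[0,1]$. Put $g_j=(2,\dots,2)-te_j$ for $j\le\ell$, and $g_j=(2,\dots,2)$ otherwise. Then $g^{\rm I}=(2,\dots,2)-t(e_1+\dots+e_\ell)$.

Finally, a bundle made of copies of $2e_1-e_2$ and $2e_2-e_1$ has $g^{\rm I}=0$ and $\rho=1/\sqrt2$. ∎

## 4 Two stable directions

In this section $\alpha\in[1/2,1)$. Both constructions choose a direction $u$ and a length $\lambda$. The next lemma lists what has to be checked. In it, $\delta$ denotes either $\|G-G'\|$ throughout or the Hausdorff distance of the hulls throughout.

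**Lemma 4.1.** *Let $\kappa\ge1$ and $p=2\kappa/(1-\alpha)$. Suppose that each bundle with $\rho=\rho(G)>0$ is assigned a vector $u$ and a number $\lambda$ with*
$$\|u\|\le1,\qquad\sqrt\alpha\,\rho\le\lambda\le s_G(u). \tag{5}$$
*Suppose also that the values $u',\lambda'$ at any $G'$ with $\delta\le\rho/4$ satisfy*
$$|\lambda-\lambda'|\le\delta,\qquad\|u-u'\|\le\min\Big\{2\sqrt p\,\frac\delta\rho,\ 3\sqrt{\frac\delta\rho}\Big\}. \tag{6}$$
*Put $D(G)=\lambda u$ if $\rho>0$, and $D(G)=0$ otherwise. Then $D$ is $\alpha$-efficient, and for all $G,G'$,*
$$\|D(G)-D(G')\|\le9\delta+3\min\Big\{\delta\sqrt{\frac{\kappa}{1-\alpha}},\ \sqrt{\delta\rho(G)}\Big\}. \tag{7}$$

*Proof.* We have $s_G(D)\ge\lambda^2\ge\max\{\|D\|^2,\alpha\rho^2\}$, which gives (3) and (4). Also $\lambda\le\rho$ by (2).

If $\rho>0$ and $\delta\le\rho/4$, then $\|D-D'\|\le\rho\|u-u'\|+\delta$, and (6) gives (7). Otherwise $\rho\le4\delta$, and $\|D-D'\|\le\rho+\rho'\le9\delta$. ∎

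### 4.1 The averaged Ideal direction

The Ideal vector depends on the coordinate system. In an orthonormal frame $y_1,\dots,y_n$ it equals
$$\sum_i\iota(y_i)y_i,\qquad\text{where }\iota(y)=s_K^+(y)-s_K^+(-y).$$
Replace each coefficient $\iota$ by $\operatorname{sign}(\iota)|\iota|^p$ and average over all frames. The result is a positive multiple of the spherical integral of $s_K^+(y)^p\,y$. This leads to the following definition, in which we work in a subspace to obtain the right dependence on $N$.

**Definition 4.1.** Let $d=\min\{n,2N\}$ and $p=2d/(1-\alpha)$. For $K=\operatorname{co}G$ with $\rho>0$, choose a $d$-dimensional subspace $E\supset K$. Let $\mu_K$ be the probability measure on the unit sphere of $E$ with density proportional to $(s_K^+)^p$. The *averaged Ideal vector* is
$$D^{\rm A}(K):=\sqrt\alpha\,\rho\;u(K),\qquad u(K):=\int y\,d\mu_K(y).$$
If $\rho=0$, we set $D^{\rm A}(K)=0$.

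To see that the choice of $E$ is irrelevant, let $z\in E$ have density proportional to $s_K^+(z)^pe^{-\|z\|^2/2}$. By homogeneity,
$$z=ry,\qquad y\sim\mu_K,\qquad r\text{ independent of }y,\text{ with density}\propto r^{d+p-1}e^{-r^2/2}. \tag{8}$$
Hence $u(K)=\mathbb Ez/\mathbb Er$. The component of $z$ orthogonal to $\operatorname{span}K$ is a centered Gaussian vector, and the law of the other component does not depend on $E$. Thus $D^{\rm A}$ is a well-defined hull rule.

**Lemma 4.2.** *Let $K\subset E$ be any compact convex set with $\rho=\rho(K)>0$. For $y\sim\mu_K$ and every unit vector $a$,*
$$\mathbb E\,s_K(y)\ge\sqrt\alpha\,\rho,\qquad\mathbb E\,s_K(y)^{-2}\le\frac{25}{16\rho^2},\qquad\operatorname{Var}\langle a,y\rangle\le\frac1p .$$

*Proof.* Write $s=s_K$ and $\Omega=\{x\in E:\|x\|\le1,\ s(x)>0\}$. For $\ell>0$ let $I_\ell=\int_\Omega s^\ell$. By polar coordinates, $Z_\ell:=(d+\ell)I_\ell$ is the integral of $(s^+)^\ell$ over the unit sphere of $E$.

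Put $y^*=g^{\rm s}/\rho$. For $\theta\in[0,1)$, the map $x\mapsto(1-\theta)x+\theta y^*$ sends $\Omega$ into itself. By concavity of $s$,
$$I_{\ell+1}\ge(1-\theta)^d\int_\Omega\big((1-\theta)s+\theta\rho\big)^{\ell+1},$$
with equality at $\theta=0$. Differentiating at $\theta=0$ gives $(d+\ell+1)I_{\ell+1}\ge(\ell+1)\rho I_\ell$, that is,
$$Z_{\ell+1}\ge\frac{\ell+1}{d+\ell}\,\rho\,Z_\ell. \tag{9}$$
Taking $\ell=p$, we get
$$\mathbb E\,s\ge\Big(1-\frac dp\Big)\rho=\frac{1+\alpha}2\,\rho\ge\sqrt\alpha\,\rho.$$
Since $p\ge4d$, the fraction in (9) is at least $4/5$ for $\ell=p-2$ and $\ell=p-1$. This bounds $\mathbb E\,s^{-2}=Z_{p-2}/Z_p$ as claimed.

Lemma 2.1 applies to both $z$ and $r$ in (8). Since $\mathbb Er^2=d+p$, it gives $(\mathbb Er)^2\ge d+p-1\ge p$. Conditioning on $y$, we obtain
$$1\ge\operatorname{Var}\langle a,z\rangle\ge(\mathbb Er)^2\operatorname{Var}\langle a,y\rangle\ge p\operatorname{Var}\langle a,y\rangle.\qquad∎$$

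**Lemma 4.3.** *The rule $D^{\rm A}$ is $\alpha$-efficient and satisfies (7) with $\kappa=d$ and with $\delta$ the Hausdorff distance.*

*Proof.* Take $\lambda=\sqrt\alpha\,\rho$. Jensen's inequality and Lemma 4.2 give (5), and $\lambda$ is $1$-Lipschitz by (2). It remains to prove the second part of (6).

Let $\delta=d_H(K,K')\le\rho/4$. Choose $E$ containing both $K$ and $K'$, which is possible by the choice of $d$. Put $K_t=(1-t)K+tK'$ for $t\in[0,1]$. Then $s_t:=s_{K_t}=(1-t)s_0+ts_1$ and $\rho(K_t)\ge3\rho/4$.

Let $Y=(s_1-s_0)/s_t$, and let the subscript $t$ refer to the measure $\mu_{K_t}$. By (2) and Lemma 4.2,
$$\mathbb E_tY^2\le4\delta^2/\rho^2. \tag{10}$$
As $p\ge8$, the function $(s_t^+)^p$ is twice continuously differentiable in $t$. Differentiation under the integral gives
$$\frac d{dt}u(K_t)=p\operatorname{Cov}_t(y,Y),\qquad\frac d{dt}\mathbb E_tY=p\operatorname{Var}_tY-\mathbb E_tY^2. \tag{11}$$
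The variance bound of Lemma 4.2 and the Cauchy–Schwarz inequality imply
$$\Big\|\frac d{dt}u(K_t)\Big\|^2\le p\operatorname{Var}_tY.$$
Together with (10), this yields $\|u(K)-u(K')\|\le2\sqrt p\,\delta/\rho$. Integrating the second identity in (11) also yields
$$\|u(K)-u(K')\|^2\le\int_0^1p\operatorname{Var}_tY\,dt\le\frac{4\delta}\rho+\frac{4\delta^2}{\rho^2}\le\frac{5\delta}\rho .$$
Lemma 4.1 now applies. ∎

### 4.2 The power direction

Our second rule gives a positive weight to every sampled gradient, including those that lie in the hull of the others.

**Definition 4.2.** Let $p=2\log N/(1-\alpha)$. For a bundle with $\rho>0$, let $u(G)$ minimize
$$\Psi_G(u):=\frac12\|u\|^2+\frac1p\log\sum_{j=1}^N\langle g_j,u\rangle^{-p}$$
over the open cone $\{u:s_G(u)>0\}$. The *power vector* is
$$D^{\rm P}(G):=\lambda\,u(G),\qquad\lambda:=\Big(\sum_j\langle g_j,u(G)\rangle^{-p}\Big)^{-1/p}.$$
If $\rho=0$, we set $D^{\rm P}(G)=0$.

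Introduce $a_j=g_j/\langle g_j,u\rangle$ and probabilities $\pi_j\propto\langle g_j,u\rangle^{-p}$. With moments taken under $\pi$,
$$\nabla\Psi_G=u-\mathbb Ea,\qquad\nabla^2\Psi_G=I+\mathbb E\,aa^{\mathsf T}+p\operatorname{Cov}(a).$$
Hence $\Psi_G$ is $1$-strongly convex. It tends to $+\infty$ at infinity and at the boundary of the cone. Therefore the minimizer exists and is unique, and it depends smoothly on $G$ by the implicit function theorem.

**Lemma 4.4.** *The rule $D^{\rm P}$ is $\alpha$-efficient and satisfies (7) with $\kappa=\log N$ and $\delta=\|G-G'\|$.*

*Proof.* At the minimizer $u=\mathbb Ea$. Since $\langle a_j,u\rangle=1$, we have $\|u\|=1$ and
$$\log\lambda=\tfrac12-\min\Psi_G.$$
Clearly $\lambda\le s_G(u)$. Comparison with the unit vector $g^{\rm s}/\rho$ gives
$$\lambda\ge N^{-1/p}\rho=e^{-(1-\alpha)/2}\rho\ge\sqrt\alpha\,\rho.$$
This proves (5).

Now let $\delta\le\rho/4$, and consider the bundles $G_t=(1-t)G+tG'$. Put $h_j=g_j'-g_j$ and $\gamma=2\delta/\rho\le1/2$. Along the segment,
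$$s_{G_t}(u(G_t))\ge\tfrac34\sqrt\alpha\,\rho\ge\rho/2. \tag{12}$$
At a fixed $t$, with $g_j$ now denoting the entries of $G_t$, write
$$X_j=\langle a_j,\dot u\rangle,\qquad Y_j=\frac{\langle h_j,u\rangle}{\langle g_j,u\rangle}.$$
Then $|Y_j|\le\delta/s_{G_t}(u)\le\gamma$. The envelope theorem gives $\dot\lambda=\lambda\,\mathbb EY$, so $|\dot\lambda|\le\delta$.

The derivative of $\log\langle g_j,u\rangle$ is $X_j+Y_j$. Differentiating $u=\mathbb Ea$, we find
$$\dot u=\mathbb E\frac{h}{\langle g,u\rangle}-\mathbb E\,[a(X+Y)]-p\operatorname{Cov}(a,X+Y). \tag{13}$$
Take the inner product with $\dot u$. Apply the inequality $-X(X+Y)\le Y^2/4$ to $X,Y$ and to their centered versions. This gives
$$\|\dot u\|^2\le\gamma\|\dot u\|+\tfrac14(1+p)\gamma^2 .$$
Since $p\ge4\log4>5$, it follows that
$$\|\dot u\|\le\gamma\big(1+\tfrac12\sqrt{1+p}\big)\le\gamma\sqrt p.$$
This is the first bound on $\|u-u'\|$ in (6).

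For the second, let $u=u(G)$, $u'=u(G')$, and return to the original meaning of $g_j$. By (12),
$$\langle g_j',u\rangle\ge(1-\gamma)\langle g_j,u\rangle,\qquad\langle g_j,u'\rangle\ge(1-\gamma)\langle g_j',u'\rangle.$$
Strong convexity of the two objectives therefore gives
$$\|u-u'\|^2\le[\Psi_{G'}(u)-\Psi_G(u)]+[\Psi_G(u')-\Psi_{G'}(u')]\le-2\log(1-\gamma)\le\frac{8\delta}\rho.$$
Lemma 4.1 completes the proof. ∎

## 5 Optimality of the two directions

### 5.1 Stability analysis

We construct bundles indexed by the vertices of a cube. Every efficient rule must correlate with the index, although adjacent bundles are much closer than their indices.

Fix $\alpha\in(0,1)$, an integer $1\le k\le n-1$, and $\eta\in[1-\alpha,1]$. Put
$$\sigma=\sqrt{\eta/k},\qquad Q=\{-\sigma,\sigma\}^k,$$
so that $\|w\|^2=\eta$ for $w\in Q$. In $\mathbb R\times\mathbb R^k\subset\mathbb R^n$, define
$$c_i^\pm=8\,(1,\ \pm e_i/\sigma),\qquad v_q(w)=(1-4\langle q,w\rangle,\ 4q),\qquad v_w=v_w(w),$$
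for $1\le i\le k$ and $q,w\in Q$. Note that $\|v_w\|=1+4\eta\le5$. Lists with fewer than $N$ entries are padded with copies of $c_1^+$.

**Lemma 5.1.** *For each $w\in Q$, let $G_w$ be a bundle consisting of all the $c_i^\pm$, the vector $v_w$, and possibly other vectors $v_q(w)$. If $D$ is $\alpha$-efficient, then there are $w,w'\in Q$ differing in one coordinate such that*
$$\|D(G_w)-D(G_{w'})\|\ge\alpha\sigma/8 .$$

*Proof.* Let $z=(1,\tfrac78w)$. Then
$$\langle c_i^\pm,z\rangle\ge1,\qquad\langle v_q(w),z\rangle=1-\tfrac12\langle q,w\rangle\ge1-\eta/2.$$
By (2),
$$\rho:=\rho(G_w)\ge\rho_0:=\frac{1-\eta/2}{\sqrt{1+\eta}}.$$
Moreover $\rho_0^2\ge1/8$ and $1\ge\rho_0\ge(1-\eta/2)^2\ge1-\eta$.

Let $(a,b)\in\mathbb R\times\mathbb R^k$ be the first $k+1$ components of $D(G_w)$. Condition (4) for the vectors $c_i^\pm$ gives $|b_i|\le\sigma a$. Hence $a\ge0$ and $\langle b,w\rangle\le\eta a$. Condition (4) for $v_w$ reads
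$$a-4\big(\eta a-\langle b,w\rangle\big)\ge\alpha\rho^2. \tag{14}$$
In particular $a\ge\alpha/8$. Since $a\le\|D(G_w)\|\le\rho$, the right side of (14) is at least $\alpha\rho_0a$. Therefore
$$4\big(\eta a-\langle b,w\rangle\big)\le(1-\alpha\rho_0)a\le\big((1-\alpha)+(1-\rho_0)\big)a\le2\eta a.$$
We conclude that $\langle b(w),w\rangle\ge\eta a/2\ge\alpha\eta/16$ for every $w\in Q$.

Let $w^i$ be $w$ with its $i$-th sign reversed, and let $\Delta$ be the largest change of $D(G_w)$ along an edge of $Q$. Averaging uniformly over $w\in Q$,
$$\frac{\alpha\eta}{16}\le\sum_{i=1}^k\mathbb E\,[w_ib_i(w)]=\frac12\sum_{i=1}^k\mathbb E\big[w_i\big(b_i(w)-b_i(w^i)\big)\big]\le\frac{k\sigma\Delta}2 .$$
Since $\eta=k\sigma^2$, this gives $\Delta\ge\alpha\sigma/8$. ∎

The next lemma shows where the two classes of rules differ. To make adjacent lists close, we include all $2^k$ vectors $v_q(w)$. To make adjacent hulls close, one of them is enough.

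**Lemma 5.2.** *Let $D$ be $\alpha$-efficient. Suppose that either*

1. *$N\ge2^k+2k$, or*
2. *$N\ge2k+2$ and $D$ is a hull rule.*

*Then there are bundles $G,G'$ with $\rho\le1$ on the whole segment joining them, such that*
$$\|G-G'\|\le\sigma^2,\qquad\|D(G)-D(G')\|\ge\alpha\sigma/320 .$$

*Proof.* We first find bundles with
$$\rho(G)\le5,\qquad\|G-G'\|\le13\sigma^2,\qquad\|D(G)-D(G')\|\ge\alpha\sigma/16. \tag{15}$$

*Case 1.* Let $G_w$ list all the $v_q(w)$, in a fixed order of $q$, followed by the $c_i^\pm$. For adjacent $w,w'$ we have $\|G_w-G_{w'}\|=8\sigma^2$. Lemma 5.1 gives (15).

*Case 2.* Write $\mathbf c$ for the list of the $c_i^\pm$, and let $G_w=(v_w,\mathbf c)$. Take $w$ and $w'=w^i$ from Lemma 5.1. The vector $c=8(1,-w_ie_i/\sigma^2)$ belongs to $\mathbf c$, and $\sigma^2\le1$. Hence
$$x:=(1-\sigma^2)v_w+\sigma^2c\in\operatorname{co}G_w.$$
Since $v_{w'}=v_w-(0,8w_ie_i)$, we have
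$$x-v_{w'}=\sigma^2\big((8,0)-v_w\big),\qquad\text{so}\qquad\|x-v_{w'}\|\le13\sigma^2 .$$
By symmetry there is $x'\in\operatorname{co}G_{w'}$ with $\|x'-v_w\|\le13\sigma^2$. Consider the three bundles
$$(v_w,x,\mathbf c),\qquad(v_w,v_{w'},\mathbf c),\qquad(x',v_{w'},\mathbf c).$$
Consecutive ones are at distance at most $13\sigma^2$, and each has $\rho\le5$. The first has the same hull as $G_w$, and the last has the same hull as $G_{w'}$. As $D$ is a hull rule, one of the two consecutive pairs satisfies (15).

In (15), $\rho\le18$ on the segment from $G$ to $G'$. The rule $G\mapsto20D(G/20)$ satisfies the same hypotheses as $D$. Applying (15) to it and dividing the bundles by $20$ proves the lemma. ∎

We can now state the main result.

**Theorem 5.1.** *Let $n\ge2$, $N\ge4$ and $0<\alpha<1$. Put*
$$\kappa=\min\{n,N\}\ \text{ for the class of hull rules},\qquad\kappa=\min\{n,\log N\}\ \text{ for the class of all rules}.$$
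*There are absolute constants $c_0,C_0>0$ for which the following hold in either class.*

1. *Every $\alpha$-efficient rule satisfies, for all $\delta\in(0,1]$,*
$$\omega_D(\delta)\ge c_0\,\alpha\min\Big\{\delta\sqrt{\frac\kappa{1-\alpha}},\ \sqrt\delta\Big\}.$$
2. *Some $\alpha$-efficient rule satisfies, for all $G,G'$ and $\delta=\|G-G'\|$,*
$$\|D(G)-D(G')\|\le C_0\,\alpha\min\Big\{\delta\sqrt{\frac\kappa{1-\alpha}},\ \delta+\sqrt{\delta\rho(G)}\Big\}.$$

*Thus a single rule has the optimal modulus at every scale, up to an absolute factor. The optimal Lipschitz constant has order $\alpha\sqrt{\kappa/(1-\alpha)}$.*

*Proof.* 1. Put
$$k_*=\min\{n-1,\lfloor N/2\rfloor-1\}\quad\text{or}\quad k_*=\min\{n-1,\lfloor\log_2N\rfloor-1\},$$
for hull rules and for all rules respectively. Then $k_*\ge\max\{1,\kappa/5\}$, and Lemma 5.2 applies to every $1\le k\le k_*$.

Given $\delta$, choose $\eta=\max\{1-\alpha,\delta\}$ and $k=\min\{k_*,\lfloor\eta/\delta\rfloor\}$. Then $\sigma^2=\eta/k\ge\delta$. Divide the segment in Lemma 5.2 into $\lceil\sigma^2/\delta\rceil\le2\sigma^2/\delta$ equal parts. The triangle inequality gives
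$$\omega_D(\delta)\ge\frac{\alpha\delta}{640\,\sigma}=\frac{\alpha\delta}{640}\sqrt{\frac k\eta}.$$
If $k=\lfloor\eta/\delta\rfloor$, then $k\ge\eta/(2\delta)$, and the right side is at least $\alpha\sqrt{\delta/2}/640$. Otherwise $k=k_*$ and $\eta>\delta$, so $\eta=1-\alpha$. Both cases give the stated bound.

2. Suppose first that $\alpha\ge1/2$. For hull rules use $D^{\rm A}$, noting that $d\le2\kappa$. For all rules use $D^{\rm P}$ if $\log N\le n$, and use $D^{\rm A}$ otherwise, in which case $d\le n=\kappa$. The bound follows from Lemmas 4.3 and 4.4.

If $\alpha<1/2$, multiply the corresponding $1/2$-efficient rule by $2\alpha$. This preserves (3), gives (4), and multiplies the error bound by $2\alpha$. ∎

### 5.2 More results

The first consequence extends Svaiter's negative result from the QP to every efficient rule.

**Corollary 5.1.** *Fix $\alpha\in(0,1)$ and $\theta>1/2$. There is no constant $C$ such that, for all $n$ and $N$, some $\alpha$-efficient rule satisfies $\omega_D(\delta)\le C\delta^\theta$ on $(0,1]$.*

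*Proof.* Take $\delta=(1-\alpha)/\kappa$ in Theorem 5.1, so that $\omega_D(\delta)\ge c_0\alpha\sqrt\delta$. Then let $n,N\to\infty$. ∎

The next one covers directions computed from the whole Clarke $\varepsilon$-subdifferential.

**Corollary 5.2.** *Among $\alpha$-efficient rules defined on all nonempty compact convex subsets of $\mathbb R^n$, the optimal Lipschitz constant for the Hausdorff distance has order $\alpha\sqrt{n/(1-\alpha)}$.*

*Proof.* With $E=\mathbb R^n$ and $d=n$, the proof of Lemma 4.3 applies to arbitrary compact convex sets. For $\alpha<1/2$, rescale as before. For the lower bound, restrict the rule to bundles with $N=2n$. ∎

Finally, stable rules give well-posed descent dynamics for several objectives.

**Corollary 5.3.** *Let $f_1,\dots,f_N$ have $L$-Lipschitz gradients, let $G(x)=(\nabla f_j(x))_{j}$, and let $\alpha\in[1/2,1)$. The vector field of*
$$\dot x=-D^{\rm P}(G(x))$$
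*has Lipschitz constant at most $L\big(9+3\sqrt{\log N/(1-\alpha)}\big)$. Every initial point determines a unique global trajectory, along which*
$$\frac d{dt}f_j(x)\le-\alpha\,\rho(G(x))^2\qquad\text{for every }j.$$
*The equilibria are exactly the points where $0\in\operatorname{co}G(x)$.*

*Proof.* Combine Lemma 4.4 with (4) and the Picard–Lindelöf theorem. ∎

## 6 An example

The following bundle in the plane can be treated by hand. Let it consist of two copies each of
$$(1+t,\ r)\qquad\text{and}\qquad(1-t,\ -r),$$
where $0<r<1$ and $|t|\le r^2$. Its distance from the bundle at $t=0$ is $|t|$.

The two existing vectors are
$$g^{\rm s}=\frac{(r^2,\,-tr)}{r^2+t^2},\qquad g^{\rm I}=(1-|t|,\ 0).$$
At $t=0$ the QP direction turns at rate $1/r$, which is unbounded as the two gradients approach each other. The Ideal direction does not turn at all.

For the power direction at $t=0$, we have $u=(1,0)$, $a_j=(1,\pm r)$ and $Y_j=\pm1$. Equation (13) gives the turning rate
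$$\frac{(1+p)r}{1+(1+p)r^2}\le\frac{\sqrt{1+p}}2 .$$
Thus it turns like the QP direction when $r$ is large compared with $p^{-1/2}$. For much smaller $r$ it hardly turns, like the Ideal direction.

## 7 Conclusion

We determined, up to absolute constants, how stable a search direction can be when it must retain a fixed fraction of the steepest descent. For rules based on the convex hull, the optimal Lipschitz constant has the same order as that of the Ideal direction, and an average of powers of Ideal directions attains it. Rules that also use redundant gradients replace the number of gradients by its logarithm. Without a bound on the dimension or the sample size, the Hölder exponent of the QP cannot be improved.

These results concern the directions themselves. Both new directions cost more to compute than the Ideal direction, and we have not analyzed or tested a complete GS algorithm that uses them. The exact values of the constants also remain open.
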